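\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Aggregation of Truncated-Disk Inverter Models:\\
The Exact Worst-Case Loss at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much real and reactive power flexibility must be given up when a fleet of inverters is replaced by a few virtual inverters. Each device is a disk cut by two real-power limits that allow zero output. The loss is the Hausdorff distance between the Minkowski sum of these sets and its inner approximation. A virtual fleet has order at most $k$ if, relative to the ratings, it has at most $k$ distinct upper limits and at most $k$ distinct lower limits. For every $k$, the worst-case loss of the best such approximation is shown to be exactly $E_kR$, where $R$ is the total rating and $E_k$ is given by an explicit program in $2k$ variables. The constant lies between $\pi^2/(128k^3)$ and $\pi^2/(128(k-1/2)^3)$. A greedy algorithm attains it with at most $2k-1$ virtual inverters, or $k$ for photovoltaic fleets, whatever the number of devices. A fleet of only $k+1$ devices is a worst case. Other formats offer little more: no continuous encoding of photovoltaic fleets by $2k$ numbers improves the worst-case loss by a factor above $2+o(1)$. Schemes that add up $m$ numbers per device, each proportional to the rating, lose $\Omega(m^{-5/2})R$ in the worst case.
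\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is concerned with the \emph{limits of aggregation} for inverter-interfaced distributed energy resources (DERs). A controller that treats a group of DERs as one unit needs a set of admissible net powers. Every point of that set must be deliverable by the devices, and the set must be simple enough to be used at each control step. The aim here is to find the least flexibility that these two requirements cost.

The question comes from the real-time optimization framework of Bernstein and Dall'Anese~\cite{BD}. There, the operating region of an inverter is a disk truncated by real-power limits. The Minkowski sum of two regions is approximated from within by one region \emph{of the same form}~\cite[Proposition~2]{BD}, which we call a \emph{virtual inverter}. Three issues remain open in that construction:

\noindent\emph{c1)} The approximation can be arbitrarily poor. For two photovoltaic (PV) systems whose available powers approach their ratings, it shrinks to a point. It is unclear how much of this loss a better formula could recover.

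\noindent\emph{c2)} Several virtual inverters may be more accurate than one, but the number needed for a given accuracy is unknown.

\noindent\emph{c3)} An unrelated description with equally many parameters might be far more accurate.

To settle c1) and c2), we compute the minimax loss for virtual fleets of every order $k$, the order being the number of distinct normalized real-power limits on each side. Devices are assumed to allow zero output, and loss is measured in the Hausdorff distance. The best single virtual inverter loses about $10.84\%$ of the total rating in the worst case, and the fraction lost at order $k$ is asymptotic to $\pi^2/(128k^3)$. Regarding c3), we give lower bounds for finite, continuous, and additive encodings, with no restriction on the shape of the decoded set.

The closest work on aggregation is~\cite{Nazir}. It gives the exact sum of inverters with equal normalized limits, and treats heterogeneous devices by unions of boxes that converge to the sum, without a rate. Homothets of a prototype polygon were used in~\cite{KunduGeo}, and grid-based outer approximations with guaranteed accuracy in~\cite{KunduGrid}. For time-coupled polyhedral models, the available tools include zonotopes~\cite{Muller}, generalized polymatroids~\cite{Mukhi}, and deformed polytopes~\cite{Xu}. Polygons cannot reach the rate obtained here, since $m$ edges lose $\Omega(m^{-2})$ already on a unit disk.

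Our methods draw on approximation theory. Cubic convergence is familiar for circular arcs fitted to smooth curves and spirals~\cite{Meek,Barton}, and for quadratic splines with free knots~\cite{Birman}, including shape-preserving ones~\cite{Kopotun}. Alternation of the error is a classical certificate of optimality~\cite{Braess}; Maier~\cite{Maier} used it to construct arc splines with the fewest pieces in a tolerance channel. Our extremal error curve is a nonuniform trigonometric analogue of the Euler spline. The bounds for general encodings apply standard packing, Borsuk--Ulam, and trace arguments from the theory of widths~\cite{DHM,Pinkus}, where the exponents $3$ and $5/2$ are also familiar. To our knowledge, neither the exact minimax value nor its leading constant has been determined before.

The contributions are as follows:

\noindent\emph{i)} For every $k$, we construct a fleet of $k+1$ PV systems on which every inner approximation of order at most $k$ loses an explicit fraction $E_k$ of the rating.

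\noindent\emph{ii)} We give a greedy algorithm that attains this fraction on every fleet. For each individual fleet and tolerance, no virtual fleet of lower order than its output has a smaller loss.

\noindent\emph{iii)} We show that, in the worst case, general convex sets bounded by arcs and segments save at most one piece per quadrant. For PV fleets, continuous encodings of the same length gain at most a factor $2+o(1)$, and additive encodings have a strictly worse exponent.

\section{Preliminaries and System Model}
\label{sec:model}

\emph{Notation}: We write $\oplus$ for the Minkowski sum, $x_+:=\max\{x,0\}$, and $I:=[0,\pi/2]$. Unless stated otherwise, a measure is a nonnegative measure on $I$ with finitely many atoms. Its mass is $|\mu|$, and $\delta_\theta$ is the unit mass at $\theta$. For nonempty compact sets $\cY\subseteq\cS\subset\reals^2$, the \emph{loss} of $\cY$ is the largest Euclidean distance from a point of $\cS$ to $\cY$. For convex sets, this is the largest difference of their support functions over unit directions~\cite{Schneider}.

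\subsection{DER Model}

Following~\cite{BD}, an inverter of rating $r>0$ has the operating region
\begin{equation}
\label{eq:set}
\cX(\underline p,\overline p,r):=\{[P,Q]^\sfT:\underline p\le P\le\overline p,\ P^2+Q^2\le r^2\}.
\end{equation}
We assume throughout that $-r\le\underline p\le0\le\overline p\le r$, as in \cite[Proposition~1]{BD}. A \emph{fleet} $\cF$ is a finite nonempty list of such devices. Its rating and its region are
\[
R:=\sum_i r_i,\qquad \cS(\cF):=\bigoplus_i\cX(\underline p_i,\overline p_i,r_i).
\]
It is a \emph{PV fleet} if $\underline p_i=0$ for all $i$, and it is \emph{symmetric} if $\underline p_i=-\overline p_i$ for all $i$.

The \emph{order} of a fleet is the least $k$ such that each of the lists $(\overline p_i/r_i)_i$ and $(\underline p_i/r_i)_i$ has at most $k$ distinct entries. Any $k$ inverters thus have order at most $k$. A fleet $\cG$ is an \emph{inner approximation} of $\cF$ if $\cS(\cG)\subseteq\cS(\cF)$.

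\subsection{Aggregate Region}

Associate with a fleet the two measures of mass $R$
\[
\mu^+:=\sum_i r_i\delta_{\arcsin(\overline p_i/r_i)},\quad
\mu^-:=\sum_i r_i\delta_{\arcsin(-\underline p_i/r_i)}.
\]
The order is the larger of their numbers of atoms. For a measure $\mu$ and $\phi\in I$, define
\[
h_\mu(\phi):=\int\cos((\phi-\theta)_+)\,d\mu(\theta),\quad
M_\mu(\phi):=\mu((\phi,\tfrac\pi2]).
\]
The function $h_\mu$ is continuously differentiable, and
\begin{equation}
\label{eq:ode}
h_\mu(0)=|\mu|,\quad h_\mu'(0)=0,\quad h_\mu''+h_\mu=M_\mu,
\end{equation}
where the last identity holds away from the atoms.

\begin{proposition}
\label{prop:model}
Let fleets $\cF$ and $\cG$ have measures $\mu^\pm$ and $\nu^\pm$.
\begin{enumerate}[(i)]
\item The support function of $\cS(\cF)$ in the direction $[\pm\sin\phi,\cos\phi]^\sfT$ is $h_{\mu^\pm}(\phi)$. Hence $\cG$ is an inner approximation of $\cF$ with loss at most $\eps$ if and only if $0\le h_{\mu^\pm}-h_{\nu^\pm}\le\eps$ on $I$ for both signs.
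\item Two measures with equal positive mass and at most $k$ atoms each are the measures of a fleet of at most $2k-1$ devices. \hfill$\Box$
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:model}. By~\eqref{eq:ode}, $M_{\mu^\pm}$ is the radius of curvature of the boundary. A region of order $k$ is therefore bounded by at most $k$ circular arcs per quadrant and two vertical segments. Order one is exactly the format~\eqref{eq:set}.

\section{Aggregation by Virtual Inverters}
\label{sec:algorithm}

Fix a measure $\mu$ of mass $R$ and a tolerance $\eps\in(0,R)$. We seek a measure $\nu$ with few atoms whose error $e:=h_\mu-h_\nu$ stays in $[0,\eps]$. The algorithm sweeps $I$ from left to right. It stores an angle $b$ up to which the error is final, and a mass $\rho$, not yet assigned, which is held at $\pi/2$.

Moving a mass $r\in[0,\rho]$ from $\pi/2$ to $\theta\in[b,\pi/2]$ changes the error into
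\[
e_{\theta,r}(\phi):=e(\phi)+r\,[1-\cos((\phi-\theta)_+)].
\]
Its total increase after $b$ is
\[
B(\theta,r):=\int_b^{\pi/2}\big(e_{\theta,r}'(\phi)\big)_+\,d\phi .
\]

\noindent\rule{\columnwidth}{0.4pt}

\noindent\textbf{Greedy aggregation algorithm}

\noindent\rule{\columnwidth}{0.4pt}

\noindent Start from $b=0$, $\rho=R-\eps$, and $\nu=\rho\delta_{\pi/2}$.

\noindent\textbf{[S1]}: Find the largest $\theta^\star\in[b,\pi/2]$ such that $e_{\theta^\star,\rho}\ge0$ on $[b,\pi/2]$.

\noindent\textbf{[S2]}: If $e_{\theta^\star,\rho}\le\eps$ on $[b,\pi/2]$, move the mass $\rho$ to $\theta^\star$ and return $\nu$.

\noindent\textbf{[S3]}: For $\theta\in[b,\theta^\star]$, let $r(\theta)\in(0,\rho)$ solve $B(\theta,r)=\eps$. Let $(a(\theta),c(\theta))$ be the subinterval of $(b,\pi/2)$ on which $e_{\theta,r(\theta)}'>0$. Find a zero $\theta$ of
\[
v(\theta):=e_{\theta,r(\theta)}(a(\theta)).
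\]

\noindent\textbf{[S4]}: Move the mass $r(\theta)$ to $\theta$. Replace $\rho$ by $\rho-r(\theta)$ and $b$ by $c(\theta)$, and repeat from \textbf{[S1]}.

\noindent\rule{\columnwidth}{0.4pt}

\begin{lemma}
\label{lem:steps}
The steps are well defined. After \textbf{[S4]}, the error falls monotonically from $\eps$ to $0$ between the old $b$ and $a(\theta)$, and rises monotonically back to $\eps$ at the new $b$. Moreover, $\theta\le a(\theta)$ and $e'(a(\theta))=0$, and $e'(b)=0$ whenever $b<\pi/2$. \hfill$\Box$
\end{lemma}

Appendix~\ref{app:steps} contains the proof. We add three comments.
\begin{enumerate}
\item For a fleet, the algorithm is run on $\mu^+$ and $\mu^-$ with the same $\eps$. Both outputs have mass $R-\eps$, so they define a fleet by Proposition~\ref{prop:model}(ii).
\item The steps involve only scalar searches, two of which are nested in \textbf{[S3]}. The analysis takes them to be exact.
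\item DERs that control only real power have intervals as operating regions. Adding these to both the true and the virtual region preserves the inclusion and the loss.
\end{enumerate}

\section{Performance Analysis}
\label{sec:analysis}

\subsection{The Exact Worst-Case Loss}

For $s>0$ and $t\in(0,\infty]$, let
\begin{equation}
\label{eq:ell}
\ell(s,t):=2\arccos\sqrt{\frac{s}{1+s}\cdot\frac{t}{1+t}},
\end{equation}
where the second factor is $1$ if $t=\infty$. For $k\ge1$, put $t_{2k+1}:=\infty$ and define
\begin{subequations}
\label{eq:program}
\begin{align}
T_k:=\min_{t_1,\dots,t_{2k}>0}\quad&\sum_{j=1}^{2k}t_j\\
\text{subject to:}\quad&\sum_{j=1}^{2k}\ell(t_j,t_{j+1})\le\frac\pi2,\label{eq:constraint}
\end{align}
\end{subequations}
and
\[
E_k:=\frac{2}{2+T_k}.
\]
Large values of the $t_j$ are feasible. At a feasible point each term of~\eqref{eq:constraint} is below $\pi/2$, which forces $t_j>1$ for all $j$. Thus the minimum is attained, and $E_k<1/(k+1)$.

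\begin{theorem}
\label{thm:upper}
For every fleet $\cF$ of rating $R$ and every $\eps\in(0,R)$, the algorithm stops and yields a fleet $\cG$ with the following properties.
\begin{enumerate}[(i)]
\item $\cG$ is an inner approximation of $\cF$ with loss $\eps$.
\item Every inner approximation of $\cF$ with loss below $\eps$ has order at least that of $\cG$.
\item If $\eps\ge E_kR$, then $\cG$ has order at most $k$. It can then be formed from at most $2k-1$ devices, and from at most $k$ if $\cF$ is a PV fleet or is symmetric. \hfill$\Box$
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:lower}
For every $k\ge1$ and $R>0$, there is a PV fleet $\cF_k$ of $k+1$ devices and rating $R$ such that a set $\cY\subseteq\cS(\cF_k)$ has loss at least $E_kR$ in each of these cases:
\begin{enumerate}[(i)]
\item $\cY$ is the region of a fleet of order at most $k$;
\item $\cY$ is compact, convex, and bounded by finitely many circular arcs and segments, fewer than $k$ of which have an outer normal in the open first quadrant. \hfill$\Box$
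\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}; the fleet $\cF_k$ is given in~\eqref{eq:worst}. Together, the two theorems yield the main result.

\begin{corollary}
\label{cor:exact}
Over all fleets of rating $R$, the worst-case loss of the best inner approximation of order at most $k$ is exactly $E_kR$. The value is the same for PV fleets approximated by at most $k$ virtual inverters. \hfill$\Box$
\end{corollary}

In the worst case, then, reducing $k+1$ PV systems to $k$ costs as much as reducing arbitrarily many to $k$. Also, by Theorem~\ref{thm:lower}(ii), arbitrary convex sets with $k$ arcs or segments per quadrant cannot guarantee a loss below $E_{k+1}R$. The next estimate is proved in Appendix~\ref{app:constants}.

\begin{proposition}
\label{prop:constants}
For every $k\ge1$,
\[
\frac{\pi^2}{128\,k^3}\le E_k\le\frac{\pi^2}{128\,(k-\frac12)^3}.
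\]
For $k=1$,
\begin{equation}
\label{eq:E1}
\frac1{E_1}=\min_{0<x<\sqrt2-1}\Big(\frac12+\frac1{2x^2}+\frac1{1-2x-x^2}\Big).
\end{equation}
\hfill$\Box$
\end{proposition}

\subsection{Other Descriptions}

A \emph{description scheme} encodes each PV fleet of rating $R$ as a message, and decodes each message into a nonempty compact set. This set must lie in the region of every fleet that produces the message. It need not be convex, and the decoder is otherwise arbitrary. Let $\eta$ be the supremum of the loss over all such fleets.

\begin{theorem}
\label{thm:general}
Let $m\ge1$.
\begin{enumerate}[(i)]
\item Suppose that the message is a string of $m$ bits, or a vector in $\reals^m$ that is continuous in the device parameters for each fixed number of devices. Then
\[
\eta\ge\frac{\pi^2R}{32\,(m+3)^3}.
\]
\item Suppose that the message is additive, that is, equal to $\sum_i r_i\bv(\overline p_i/r_i)$ for some fixed map $\bv:[0,1]\to\reals^m$. Then
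\[
\eta\ge\frac{\pi^2R}{256\,(m+1)^{5/2}}.
\]
\hfill$\Box$
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:general} for the proof. A list of $k$ virtual PV systems has $m=2k$ parameters and guarantees a loss of at most $\pi^2R/(16(m-1)^3)$. This is within a factor $2+o(1)$ of the bound in (i). Part (ii) covers methods that fit fixed prototypes or zonotope generators to each device separately and add the coefficients, as long as the fit scales with the rating. Whatever prototypes are chosen, a guaranteed relative loss $\delta$ requires $\Omega(\delta^{-2/5})$ parameters with such a method. Virtual inverters need $O(\delta^{-1/3})$.

\section{Numerical Illustration}
\label{sec:numbers}

Consider the fleet with region $\cX(0,0,9)\oplus\cX(0,10,10)$, for which $R=19$. The rule of \cite[Proposition~2]{BD} allows a radius of at most $9$, and so loses at least $10$. The virtual inverter $\cX(0,8,17)$ has the error
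\[
e(\phi)=\begin{cases}
9\cos\phi-7,&\sin\phi\le 8/17,\\
10-6\cos\phi-8\sin\phi,&\text{otherwise}.
\end{cases}
\]
This function falls from $2$ to $0$ and returns to $2$. The loss is therefore $2$, and by Lemma~\ref{lem:alternation} below no single inverter does better. The ratio $2/19\approx0.1053$ is close to the worst possible, since evaluating~\eqref{eq:E1} gives $E_1\approx0.1084$.

Table~\ref{tab:orders} lists the least order that meets a tolerance for all fleets. The entries follow from Proposition~\ref{prop:constants} and from $E_2\ge1/97$, which holds because $t_1=\dots=t_4=48$ is feasible in~\eqref{eq:program}. For comparison, a convex polygon inside the unit disk with loss at most $\delta$ has at least $\pi/\arccos(1-\delta)$ edges. Indeed, each vertex reaches the level $1-\delta$ only over a range of directions of length at most $2\arccos(1-\delta)$.

\begin{table}[t]
\centering
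\caption{Complexity needed for a given relative loss}
\label{tab:orders}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Loss divided by rating}&$10^{-2}$&$10^{-3}$&$10^{-4}$\\
\hline\hline
Least order $k$ for all fleets&3&5&10\\
Boundary pieces, at most $4k+2$&14&22&42\\
Polygon edges for one disk, at least&23&71&223\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

This paper computed the worst-case Hausdorff loss of inner approximations of every order, for truncated-disk inverters that allow zero output. It exhibited the worst fleets and an algorithm that attains the bound, and it limited the gain available from other descriptions. One related constant is left undetermined. If general fleets must be approximated by $k$ devices rather than at order $k$, our results only place the worst-case relative loss between $E_k$ and $E_{\lceil k/2\rceil}$. Power-factor limits and time-coupled energy constraints lie outside the model and remain to be studied.

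\appendix

\subsection{Proof of Proposition~\ref{prop:model}}
\label{app:model}

Let $\overline p=r\sin\theta$. In the direction $[\sin\phi,\cos\phi]^\sfT$, a maximizer over~\eqref{eq:set} is $r[\sin\phi,\cos\phi]^\sfT$ if $\phi\le\theta$, and the corner $r[\sin\theta,\cos\theta]^\sfT$ otherwise. The maximum is $r\cos((\phi-\theta)_+)$. The left side is analogous. Support functions add under $\oplus$, and all regions are symmetric about the $P$-axis. This proves (i).

For (ii), take an interval whose length is the common mass, and partition it according to the weights of each measure. The common refinement has at most $2k-1$ cells. Each cell defines a device, whose rating is the length of the cell and whose two angles are those of the corresponding atoms.

\subsection{Two Auxiliary Lemmas}

Let $w$ be $C^1$ and piecewise $C^2$, with $w'(x)=0$. Then
\[
w(y)=w(x)\cos(y-x)+\int_x^y\sin(y-z)\,(w''+w)(z)\,dz .
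\]
If $|y-x|\le\pi/2$ and $w''+w\ge0$ between $x$ and $y$, it follows, for either order of $x$ and $y$, that
\begin{equation}
\label{eq:comparison}
w(y)\ge w(x)\cos(y-x).
\end{equation}

\begin{lemma}
\label{lem:transit}
Let $s,t>0$ and $0<L\le\pi/2$. Let $w$ be $C^1$ and piecewise $C^2$ on $[0,L]$, with $w(0)=1$, $w'(0)=0$, and $w(L)=-1$.
\begin{enumerate}[(i)]
\item If $w''+w\ge-s$, then $L\ge\ell(s,\infty)$.
\item If also $w''+w\le t$ and $w'(L)=0$, then $L\ge\ell(s,t)$.
\end{enumerate}
When $L$ equals the respective bound, there is a decreasing function satisfying the hypotheses. In (i) it has $w''+w=-s$. In (ii) it has $w''+w=-s$ up to an interior point, and $w''+w=t$ afterwards. \hfill$\Box$
\end{lemma}

\begin{proof}
Applying~\eqref{eq:comparison} to $w+s$ gives
\[
w(\psi)\ge w_1(\psi):=(1+s)\cos\psi-s .
\]
At $\psi=L$ this reads $\cos^2(L/2)\le s/(1+s)$, which is (i). The function $w_1$ gives equality.

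For (ii), apply~\eqref{eq:comparison} to $t-w$, starting from $L$:
\[
w(\psi)\le w_2(\psi):=t-(1+t)\cos(L-\psi).
\]
Let $Z:=(1+s)+(1+t)\exp(\mathrm jL)$, where $\mathrm j=\sqrt{-1}$. The maximum of $w_1-w_2$ is $|Z|-s-t$, attained at $\psi=\arg Z\in(0,L)$. Hence $|Z|\le s+t$. Since
\[
|Z|^2=(2+s+t)^2-4(1+s)(1+t)\sin^2(L/2),
\]
this is equivalent to
\begin{equation}
\label{eq:sin}
\sin^2\frac L2\ge\frac{1+s+t}{(1+s)(1+t)}=\sin^2\frac{\ell(s,t)}2 .
\end{equation}
If $L=\ell(s,t)$, the graphs of $w_1$ and $w_2$ are tangent at $\arg Z$. Following $w_1$ up to that point and $w_2$ afterwards gives the required function.
\end{proof}

\begin{lemma}
\label{lem:alternation}
Let $\mu,\nu$ be measures, $\eps>0$, and $k\ge1$. Suppose that there are points
\[
0=b_0<a_1<b_1<\dots<a_k<b_k\le\pi/2
\]
such that $h_\mu-h_\nu$ equals $\eps$ at every $b_j$ and $0$ at every $a_j$. Let $H$ satisfy $0\le h_\mu-H<\eps$ on $I$.
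\begin{enumerate}[(i)]
\item If $H=h_\xi$ for a measure $\xi$, then $\xi$ has at least $k+1$ atoms.
\item Suppose that $H(\phi)$ is the support function, at $[\sin\phi,\cos\phi]^\sfT$, of a compact convex set bounded by finitely many circular arcs and segments. Then at least $k$ of them have an outer normal in the open first quadrant. \hfill$\Box$
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D:=H-h_\nu$ is positive at the $b_j$ and nonpositive at the $a_j$. Adding a small mass at $\pi/2$ to $\nu$ lowers $D$ by a small constant, so we may assume $D(b_j)>0>D(a_j)$.

Let $J_0,\dots,J_{2k-1}$ be the components of $\{D\ne0\}$ that contain $b_0,a_1,b_1,\dots,a_k$, respectively. They are disjoint and ordered, and they all end before $b_k$. For $i\ge1$, write $J_i=(x,y)$ and set $u(\phi):=\sin(\omega(\phi-x))$ with $\omega:=\pi/(y-x)$. Then $\omega>1$, $u>0$ on $J_i$, and both $u$ and $D$ vanish at the ends. Regard $D''+D$ as a signed measure. Two integrations by parts give
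\begin{equation}
\label{eq:sturm}
\int_{J_i}u\,(D''+D)=(1-\omega^2)\int_{J_i}uD\,d\phi .
\end{equation}
So $D''+D$ has a nonzero positive part on $J_i$ for odd $i$, and a nonzero negative part for even $i\ge2$.

(i) Here $D'(0)=0$. Thus~\eqref{eq:sturm} also holds on $J_0=[0,y)$, with $u(\phi)=\cos(\omega\phi)$ and $\omega=\pi/(2y)>1$. By~\eqref{eq:ode}, there are $z_i\in J_i$ at which $M_\xi-M_\nu$ is negative for even $i$ and positive for odd $i$. In addition, $|\xi|-|\nu|=D(0)>0$. Consequently, $\xi-\nu$ has positive mass on each of the $k+1$ disjoint intervals
\[
[0,z_0],\quad (z_{2j-1},z_{2j}]\ \ (1\le j<k),\quad (z_{2k-1},\pi/2].
\]
Each of them contains an atom of $\xi$.

(ii) On $(0,\pi/2)$, $H''+H$ is the boundary length measure indexed by the normal~\cite{Schneider}. A segment contributes a point mass, an arc contributes its radius as a constant density on its interval of normals, and a corner contributes nothing. Since $M_\nu\ge0$, each odd $J_i$ contains either the normal of a segment, or an interior normal $z_i$ of an arc with radius above $M_\nu(z_i)$.

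A segment can serve only one $J_i$. The same is true of an arc. Otherwise, as $M_\nu$ is nonincreasing, $D''+D$ would be positive throughout an even interval lying between two odd ones. The $k$ odd intervals thus give $k$ distinct pieces.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}}
\label{app:steps}

We show by induction that, on entering \textbf{[S1]}:
\begin{enumerate}[(a)]
\item $\rho>0$, and $\nu-\rho\delta_{\pi/2}$ is a measure supported in $[0,b]$;
\item $0\le e\le\eps$ on $[0,b]$, and $e(b)=\eps$;
\item if $b<\pi/2$, then $e'(b)=0$ and $e'\le0$ on $[b,\pi/2]$.
\end{enumerate}
Initially $e=h_\mu-R+\eps$, so all three hold. If $b=\pi/2$, the algorithm returns at \textbf{[S2]}. Assume from now on that $b<\pi/2$.

\emph{Shape of the trial errors.} Let $\nu_{\theta,r}$ be the measure after the move. For $\phi<\pi/2$ and $x=\tan\phi$,
\[
\frac{e_{\theta,r}'(\phi)}{\cos\phi}
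=\int(x\cos\vartheta-\sin\vartheta)_+\,d(\nu_{\theta,r}-\mu)(\vartheta).
\]
For $\phi\ge\theta$ this is concave in $x$. Indeed, the atoms of $\nu_{\theta,r}$ in $[0,\theta]$ give affine terms, its atom at $\pi/2$ gives zero, and $\mu$ gives concave terms. On $[b,\theta]$ we have $e_{\theta,r}'=e'\le0$.

Therefore the subset of $(b,\pi/2)$ where $e_{\theta,r}'>0$ is either empty or one interval $(a,c)$ with $a\ge\theta$. We call it the \emph{rise}. The derivative vanishes at $a$, and also at $c$ if $c<\pi/2$. If $\theta=b$, concavity and $e'(b)=0$ imply $a=b$.

\emph{Step} \textbf{[S1]}. For $r=\rho$, no mass remains beyond $\theta$, so
\begin{equation}
\label{eq:corner}
e_{\theta,\rho}''+e_{\theta,\rho}=M_\mu\ge0\quad\text{on }(\theta,\pi/2).
\end{equation}
By~\eqref{eq:comparison}, $e_{b,\rho}(\phi)\ge\eps\cos(\phi-b)\ge0$ for $\phi\ge b$. The admissible angles thus form a nonempty closed set, and $\theta^\star$ exists.

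\emph{Step} \textbf{[S3]}. Suppose that $e^\star:=e_{\theta^\star,\rho}$ exceeds $\eps$ somewhere on $[b,\pi/2]$. It then has a rise $(a^\star,c^\star)$ with $e^\star(c^\star)>\eps$, and so $\theta^\star<\pi/2$. By maximality of $\theta^\star$, the minimum of $e^\star$ on $[b,\pi/2]$ is zero. On $[c^\star,\pi/2]$ the function is positive: this is immediate if $c^\star=\pi/2$, and otherwise follows from~\eqref{eq:comparison}, \eqref{eq:corner}, and $c^\star>0$. Hence
\[
e^\star(a^\star)=0,\qquad B(\theta^\star,\rho)=e^\star(c^\star)>\eps .
\]

The function $B$ is continuous and nonincreasing in $\theta$. It vanishes at $r=0$, is nondecreasing in $r$, and is strictly increasing in $r$ where it is positive. So for each $\theta\in[b,\theta^\star]$ there is a unique $r(\theta)\in(0,\rho)$ with $B(\theta,r(\theta))=\eps$. Uniqueness and compactness make $r(\cdot)$ continuous.

The function $v$ is continuous too. A point $\phi_0$ of the rise at $\theta_0$ remains in the rise for $\theta$ near $\theta_0$, and then $v(\theta)=\min_{[b,\phi_0]}e_{\theta,r(\theta)}$.

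At one end, $a(b)=b$ gives $v(b)=\eps$. At the other end, $r(\theta^\star)<\rho$, so $e_{\theta^\star,r(\theta^\star)}$ and its derivative are at most $e^\star$ and its derivative. Thus $a(\theta^\star)\ge a^\star$ and
\[
v(\theta^\star)\le e_{\theta^\star,r(\theta^\star)}(a^\star)\le e^\star(a^\star)=0 .
\]
It follows that $v$ has a zero.

\emph{Step} \textbf{[S4]}. The new error agrees with the old one on $[0,b]$. It is nonincreasing from $\eps$ to $0$ on $[b,a(\theta)]$, increases by $\eps$ on the rise, and is nonincreasing afterwards. This gives the assertions of the lemma and restores (a)--(c).

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The main claim is that $k$ executions of \textbf{[S4]} in one run imply $\eps<E_kR$.

Let $\theta_j,a_j,b_j,\rho_j$ be the values produced by the $j$th execution. Put $b_0=\theta_0:=0$, $\rho_0:=R-\eps$, and $\theta_{k+1}:=\pi/2$. By Lemma~\ref{lem:steps},
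\[
b_{j-1}\le\theta_j\le a_j<b_j,\qquad 1\le j\le k.
\]
Let $e$ be the error after the $k$th execution, and set $w:=2e/\eps-1$ and $g:=w''+w$. Then $|w|\le1$ on $[0,b_k]$, $w(b_j)=1$, and $w(a_j)=-1$. The derivative $w'$ vanishes at all these points, except possibly at $b_k$.

On $(\theta_j,\theta_{j+1})$, $0\le j\le k$, equation~\eqref{eq:ode} gives
\[
g=\tfrac2\eps(M_\mu-\rho_j)-1,
\]
which is a nonincreasing step function. For $1\le j\le k$, define
\begin{align*}
t_{2j-1}&:=1-\tfrac2\eps\big(M_\mu(\theta_j)-\rho_{j-1}\big),\\
t_{2j}&:=\tfrac2\eps\big(M_\mu(\theta_j)-\rho_j\big)-1 .
\end{align*}
Then
\begin{equation}
\label{eq:gbounds}
\begin{aligned}
g&\ge-t_{2j-1}&&\text{on }(\theta_{j-1},\theta_j),\\
g&\le t_{2j}&&\text{on }(\theta_j,\theta_{j+1}).
\end{aligned}
\end{equation}
Since $\rho_k>0$, we also have
\begin{equation}
\label{eq:sumt}
\sum_{j=1}^{2k}t_j=\frac2\eps(\rho_0-\rho_k)<\frac2\eps(R-\eps).
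\end{equation}

Consider the fall on $[b_{j-1},a_j]$. If $b_{j-1}<\theta_j$, then $w\le1$ forces $w''(b_{j-1}+)\le0$. By monotonicity, $g\le1$ on $(b_{j-1},\theta_j)$. Likewise, if $\theta_j<a_j$, then $w''(a_j-)\ge0$, and so $g\ge-1$ on $(\theta_j,a_j)$. With~\eqref{eq:gbounds}, this gives $-s\le g\le t$ on the whole fall, where $s:=\max\{t_{2j-1},1\}$ and $t:=\max\{t_{2j},1\}$.

Lemma~\ref{lem:transit}(ii) now yields $\ell(s,t)\le a_j-b_{j-1}<\pi/2$. By~\eqref{eq:ell}, this forces $s,t>1$. Hence $t_{2j-1},t_{2j}>1$ and
\[
\ell(t_{2j-1},t_{2j})\le a_j-b_{j-1}.
\]

The interval $[a_j,b_j]$ lies in $[\theta_j,\theta_{j+1}]$. Apply Lemma~\ref{lem:transit} to $-w$ there, with the bounds~\eqref{eq:gbounds}, using part (ii) for $j<k$ and part (i) for $j=k$. With $t_{2k+1}=\infty$, we obtain
\[
\ell(t_{2j},t_{2j+1})\le b_j-a_j .
\]
The right-hand sides of these $2k$ inequalities add up to $b_k\le\pi/2$. So $(t_j)$ is feasible in~\eqref{eq:program}, and~\eqref{eq:sumt} gives $T_k<2(R-\eps)/\eps$. This is the claim.

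Because $E_k\to0$, every run stops. Its output has $0\le e\le\eps$ on $I$ and $e(0)=\eps$, so Proposition~\ref{prop:model} gives (i).

A run with $j$ executions of \textbf{[S4]} returns at most $j+1$ atoms. If $j\ge1$, Lemma~\ref{lem:alternation}(i) shows that every measure with error in $[0,\eps)$ has at least $j+1$ atoms. For $j=0$ this holds because $\eps<R$. Applying this to both runs proves (ii).

If $\eps\ge E_kR$, the claim gives $j\le k-1$, so the order is at most $k$. Proposition~\ref{prop:model}(ii) bounds the number of devices by $2k-1$. For a PV fleet, $h_{\nu^-}(\pi/2)\le h_{\mu^-}(\pi/2)=0$ forces $\nu^-$ to be concentrated at $0$. For a symmetric fleet, one output serves for both signs. In either case one device per atom of $\nu^+$ is enough, which completes (iii).

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $(t_j)$ solve~\eqref{eq:program}. Equality holds in~\eqref{eq:constraint}, since otherwise $t_1$ could be decreased. Split $I$ into $2k$ consecutive intervals of lengths $\ell(t_j,t_{j+1})$. On the $j$th interval, let $w$ be $(-1)^{j-1}$ times the translated extremal function of Lemma~\ref{lem:transit} for $(t_j,t_{j+1})$.

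The pieces join in a $C^1$ manner. The function $w$ takes the values $1,-1,\dots,1$ at the $2k+1$ endpoints, and $w'(0)=0$. Let $\tau_1<\dots<\tau_{2k-1}$ be the switching points inside the first $2k-1$ pieces, and put $\tau_0:=0$, $\tau_{2k}:=\pi/2$. Then
\[
w''+w=(-1)^jt_j\quad\text{on }(\tau_{j-1},\tau_j).
\]
With $\eps:=E_kR$, define
\begin{align}
\mu:=\frac\eps2\Big[&(1+t_1)\delta_0+\sum_{j=1}^{k-1}(t_{2j}+t_{2j+1})\delta_{\tau_{2j}}\nonumber\\
&+(1+t_{2k})\delta_{\pi/2}\Big]\label{eq:worst}
\end{align}
and
\[
\nu:=\frac\eps2\sum_{j=1}^{k}(t_{2j-1}+t_{2j})\delta_{\tau_{2j-1}} .
\]
We have $|\mu|=\eps(2+T_k)/2=R$ and $|\nu|=R-\eps$. Let $\cF_k$ be the PV fleet with one device $\cX(0,r\sin\theta,r)$ for each of the $k+1$ atoms $r\delta_\theta$ of $\mu$.

Summing the atoms from the right shows that
\[
M_\mu-M_\nu=\tfrac\eps2\big(1+(-1)^jt_j\big)\quad\text{on }(\tau_{j-1},\tau_j).
\]
By~\eqref{eq:ode}, $h_\mu-h_\nu$ and $\eps(1+w)/2$ solve the same linear differential equation, with value $\eps$ and derivative $0$ at the origin. They are therefore equal, and the alternation required in Lemma~\ref{lem:alternation} holds.

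If a convex $\cY\subseteq\cS(\cF_k)$ had loss below $\eps$, its support function would satisfy $0\le h_\mu-H<\eps$. The two parts of Lemma~\ref{lem:alternation} exclude this in cases (i) and (ii), respectively.

\subsection{Proof of Proposition~\ref{prop:constants}}
\label{app:constants}

For the upper bound, take a feasible point of~\eqref{eq:program}. Put $n:=2k-1$, $\lambda_j:=\ell(t_j,t_{j+1})/2$, and $\Lambda:=\lambda_{2k}$. For $j\le n$, let $u_j:=(t_j+t_{j+1})/2$. The identity in~\eqref{eq:sin} and the arithmetic--geometric mean inequality give $\sin^2\lambda_j\ge(1+2u_j)/(1+u_j)^2$. Hence
\[
1+u_j\ge\frac1{1-\cos\lambda_j}\ge\frac2{\lambda_j^2}.
\]
Also, $1+t_{2k}=1/\sin^2\Lambda\ge1/\Lambda^2$. Since $\sum_{j\le n}\lambda_j\le\pi/4-\Lambda$, convexity yields
\begin{align*}
\sum_{j=1}^{2k}t_j&\ge\sum_{j=1}^n u_j+\frac{t_{2k}}2\\
&\ge\frac{2n^3}{(\pi/4-\Lambda)^2}+\frac1{2\Lambda^2}-n-\frac12\\
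&\ge\frac{32n^3}{\pi^2}+\Big[8n^3\Lambda+\frac1{2\Lambda^2}-n-\frac12\Big].
\end{align*}
The last step uses $(1-x)^{-2}\ge1+2x$ and $256/\pi^3>8$. If $\Lambda\ge1/(2n)$, the first term in the bracket is at least $4n^2$. Otherwise the second is at least $2n^2$. The bracket is thus positive, and $E_k\le2/T_k\le\pi^2/(16n^3)$.

For the lower bound, let $\lambda:=\pi/(8k)$ and give all $t_j$ the value
\[
t:=\frac1{1-\cos\lambda}-1=\frac{\cot^2(\lambda/2)-1}2\le\frac2{\lambda^2}-\frac12 .
\]
This point is feasible, because $\ell(t,\infty)\le\ell(t,t)=2\lambda$. Therefore
\[
1/E_k\le1+kt\le128k^3/\pi^2+1-k/2,
\]
which settles $k\ge2$. For $k=1$, the point $(8,9)$ is feasible, since $\cos\ell(8,9)=3/5$ and $\cos\ell(9,\infty)=4/5$. Thus $E_1\ge2/19>\pi^2/128$.

Finally, let $k=1$, impose equality in~\eqref{eq:constraint}, and put $x:=\tan\Lambda$. Then $t_2=1/x^2$ and
\[
\frac{t_1}{1+t_1}=\frac{\cos^2(\pi/4-\Lambda)}{\cos^2\Lambda}=\frac{(1+x)^2}2,
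\]
with $0<x<\sqrt2-1$. Substitution in $1+(t_1+t_2)/2$ gives~\eqref{eq:E1}.

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Identify a PV fleet by its measure $\mu^+$, with one device for each term listed in that measure. If two fleets have the same message, their regions contain a common set and lie within distance $\eta$ of it. Their support functions then differ by at most $\eta$. We construct such pairs.

For $n\ge1$, let $\Delta:=\pi/(2(n+2))$, $q:=\cos(\Delta/2)$, and $\gamma:=1+2\cos\Delta=4q^2-1$. For $1\le j\le n$, define
\[
\sigma_j:=\delta_{(j-1)\Delta}+\gamma\delta_{(j+1)\Delta},\quad
\tilde\sigma_j:=\gamma\delta_{j\Delta}+\delta_{(j+2)\Delta}.
\]
Both have mass $4q^2$. The polynomial $1-\gamma z+\gamma z^2-z^3$ vanishes at $1$ and at $\exp(\pm\mathrm j\Delta)$, so $\sigma_j-\tilde\sigma_j$ annihilates $1$, $\cos$, and $\sin$. It follows that the trigonometric B-spline $N_j:=h_{\tilde\sigma_j}-h_{\sigma_j}$ vanishes outside $((j-1)\Delta,(j+2)\Delta)$.

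Using $1-\cos(3\Delta/2)=(1-q)(1+2q)^2$, the values of $N_j$ at the midpoints of its three cells are
\[
1-q,\qquad(1-q)(2+4q),\qquad1-q .
\]
For $\bc\in\reals^n$, evaluate $\sum_j c_jN_j$ at $(i+\frac12)\Delta$, where $|c_i|$ is largest. This gives
\begin{equation}
\label{eq:stable}
\max_I\Big|\sum_jc_jN_j\Big|\ge4q(1-q)\|\bc\|_\infty\ge\frac{q^2\Delta^2}2\|\bc\|_\infty,
\end{equation}
where we used $1/q-1\ge\Delta^2/8$.

(i) Take $n=m+1$. For $\bc\in[-1,1]^n$, the measure
\[
\mu_{\bc}:=\frac R{8q^2n}\sum_j\big[(1+c_j)\sigma_j+(1-c_j)\tilde\sigma_j\big]
\]
has mass $R$. If $\mu_{\bc}$ and $\mu_{\bc'}$ have the same message, then~\eqref{eq:stable} gives
\[
\eta\ge\frac{R\Delta^2}{16n}\|\bc-\bc'\|_\infty .
\]
With $m$ bits, two of the $2^{m+1}$ sign vectors share a message, and they are at distance $2$.

For a continuous encoder, fix $\kappa\in(0,1)$. On the set $\|\bc\|_\infty=\kappa$, the fleet has $4n$ devices with positive ratings that depend continuously on $\bc$. The Borsuk--Ulam theorem states that a continuous map from the $m$-sphere to $\reals^m$ takes equal values at some antipodal pair. After radial projection, it yields $\bc$ and $-\bc$ with the same message, at distance $2\kappa$. Now let $\kappa\to1$. In both cases
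\[
\eta\ge\frac{R\Delta^2}{8n}=\frac{\pi^2R}{32(m+1)(m+3)^2},
\]
which implies (i).

(ii) Take $n=2m$. The linear map
\[
\bc\mapsto\sum_jc_j\int\bv(\sin\theta)\,d(\sigma_j-\tilde\sigma_j)(\theta)
\]
has a kernel of dimension at least $m$. The orthogonal projector $\Pi$ onto this kernel has trace at least $m$, so $\Pi_{ii}\ge1/2$ for some $i$. Its $i$th column $\bc$ lies in the kernel, with $\|\bc\|_\infty\ge\Pi_{ii}$ and $\|\bc\|_1\le\sqrt{2m\Pi_{ii}}$. Hence $\|\bc\|_\infty/\|\bc\|_1\ge1/(2\sqrt m)$.

Consider the measure
\[
\frac R{4q^2\|\bc\|_1}\sum_j\big[(c_j)_+\sigma_j+(-c_j)_+\tilde\sigma_j\big]
\]
and the one obtained by replacing $\bc$ with $-\bc$. Both have mass $R$, and their messages coincide. By~\eqref{eq:stable},
\[
\eta\ge\frac{R\Delta^2}8\cdot\frac1{2\sqrt m}=\frac{\pi^2R}{256(m+1)^2\sqrt m},
\]
which implies (ii).

\end{document}
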